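\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,bbm}
\usepackage[colorlinks]{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\TT}{\mathfrak{T}}
\newcommand{\one}{\mathbbm{1}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Emergent Integrability in the Slow Modes of the Simple Ginibre Dissipator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, for large $N$, the slow modes of the Lindblad generator with no Hamiltonian and a single $N\times N$ complex Ginibre jump operator $L$. Its $N/(\log N)^{C}$ slowest eigenvalues, where $C$ is an absolute constant, can be written down one by one. With high probability, and up to a relative error $(\log N)^{C}/N$, the decay rates are the sums of two distinct eigenvalues of $L^{\dagger}L$ and twice the critical points of its characteristic polynomial. It follows that the spectral gap closes as $N^{-2}$, with a limit law expressed through the Bessel point process. It also follows that the eigenvalues with $N^{-2}\ll|z|\le N^{-1}(\log N)^{-C}$ have the local statistics of a Poisson process of real doublets. We further show that, after a transient of polylogarithmic length, the propagator is close in diamond norm to a solvable one whose populations follow Bouchaud's trap model. The dynamics therefore ages according to the arcsine law, and mixes on the time scale $N^{2}$ without cutoff. These results give a precise form to Can's suggestion that integrability emerges in this model.
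\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

How a large quantum system reaches its stationary state depends on whether its motion is regular or chaotic. For isolated systems the distinction can be read from the spectrum. Integrable systems typically have Poisson statistics \cite{BT}, while chaotic systems have the level repulsion of random matrices \cite{BGS}. The same dichotomy was proposed for dissipative systems in Ref.~\cite{GHS}, and random Lindblad generators have become the standard model of its chaotic side \cite{Can,Denisov,COOG,SRP,Review}.

The simplest of these models, which has one complex Ginibre jump operator and nothing else, behaves unlike its relatives. Can \cite{Can} showed that its dissipative form factor at $N=\infty$ decays as $1/t$, whereas a Hamiltonian or a second jump operator makes the decay exponential. He also found numerically that its spectral gap scales as $N^{-2}$. He asked for an explanation, and suggested that the long-lived modes point to an emergent form of integrability.

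These questions concern individual eigenvalues of a non-normal $N^{2}\times N^{2}$ matrix built from only $N^{2}$ random variables. Moments of fixed order cannot resolve them. In this paper we answer them by solving the slow part of the model asymptotically: we find its eigenvalues, eigenmodes, level statistics and propagator.

\smallskip
\paragraph*{Simple dissipators} Let $L$ be an $N\times N$ matrix of independent centered complex Gaussian entries with $\E|L_{ij}|^{2}=1/N$. The simple Ginibre dissipator is the Lindblad generator \cite{Lindblad,GKS}
\begin{align}
\D\rho=2L\rho L^{\dagger}-M\rho-\rho M,\qquad M=L^{\dagger}L. \label{D}
\end{align}
All of our results are about this generator. Its first term is called the recycling term, and its steady state is $\rho_{ss}=M^{-1}/\tr M^{-1}$ \cite{BNT}. We write $0<u_{1}<\dots<u_{N}$ for the eigenvalues of $M$, write $|i\rangle$ for the eigenvectors, and put $e_{ij}=|i\rangle\langle j|$. The spectral gap $\Delta$ is the least value of $-\operatorname{Re}z$ over the nonzero eigenvalues $z$ of $\D$. The dissipative form factor is $F(t)=N^{-2}\,\E\Tr e^{t\D}$, where $\Tr$ is the trace of a superoperator.

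For matrices, $\|\cdot\|$, $\|\cdot\|_{2}$ and $\|\cdot\|_{1}$ are the operator, Hilbert--Schmidt and trace norms. For superoperators, $\|\cdot\|$ is the norm induced by $\|\cdot\|_{2}$, and $\|\cdot\|_{\diamond}$ is the diamond norm. Throughout, $N$ is large and
\begin{align*}
\ell=\log N.
\end{align*}
The letter $C$ denotes a sufficiently large absolute constant, which may change from one statement to the next, and $a\prec b$ means $a\le\ell^{C}b$. \emph{With high probability} means with probability at least $1-N^{-10}$.

\subsection{Basic Definitions and Main Results}

We compare $\D$ with a generator in which every jump resets the system to the maximally mixed state.

\begin{defn}[Trap Generator]
The trap generator associated with $L$ is
\begin{align}
\D_{0}\rho=\frac{2\tr(M\rho)}{N}\,\one-M\rho-\rho M.
\end{align}
\end{defn}

Under $\D_{0}$, off-diagonal entries simply decay. The diagonal entries follow a Markov chain which leaves level $i$ at rate $2u_{i}$ and lands on a uniformly chosen level. This chain is Bouchaud's trap model \cite{Bouchaud}.

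\begin{defn}[Trap Modes and Rates]\label{modes}
For $1\le k<N$, let $\xi_{k}\in(u_{k},u_{k+1})$ be the $k$-th critical point of the polynomial $\det(x-M)$, so that $\sum_{i}(u_{i}-\xi_{k})^{-1}=0$. The trap modes and their rates are
\begin{align}
e_{ij}\quad(i\ne j),\ \text{ with rate } u_{i}+u_{j};\qquad\qquad
\phi_{k}=\frac{(M-\xi_{k})^{-1}}{\|(M-\xi_{k})^{-1}\|_{2}},\ \text{ with rate } 2\xi_{k}.
\end{align}
We list the rates with multiplicity as $\lambda_{1}\le\dots\le\lambda_{N^{2}-1}$.
\end{defn}

The trap modes form an orthonormal basis of the traceless matrices, and $\D_{0}$ multiplies each by minus its rate. The link between $\D$ and $\D_{0}$ is the channel which carries the state from one jump to the next \cite{GRN},
\begin{align}
\Phi X=2\int_{0}^{\infty}Le^{-tM}Xe^{-tM}L^{\dagger}\,dt .
\end{align}

\begin{lemma}\label{main}
Let $PX=N^{-1}\tr(X)\one$. With high probability, the series $\K=\sum_{n\ge1}(\Phi^{n}-P)$ converges, and
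\begin{align}
(1+\K)\D=\D_{0},\qquad \|\K\|\prec1,\qquad \max_{i,j,k,l}\big|\langle e_{ij},\K e_{kl}\rangle\big|\prec\frac1N. \label{mainid}
\end{align}
\end{lemma}

The proof is in Sec.~\ref{sec:channel}. The lemma turns the equation $\D X=zX$ into $(z-\D_{0})X=-z\K X$. Although $\D-\D_{0}$ is not small, its effect on a mode is thus proportional to the eigenvalue of that mode. This leads to our central result.

\begin{prop}[Slow Spectrum]\label{P1}
With high probability, $\D$ has $N^{2}-1$ nonzero eigenvalues $z_{1},z_{2},\dots$, listed with algebraic multiplicity in order of increasing modulus, and the following hold.
\begin{enumerate}
\item[(a)] For every $k\le N/\ell^{C}$,
\begin{align}
|z_{k}+\lambda_{k}|\prec\frac{\lambda_{k}}{N}. \label{match}
\end{align}
\item[(b)] Let $k\le N/\ell^{C}$, let $\D X=z_{k}X$ with $\|X\|_{2}=1$, and let $0<r\le N^{-2}$. Let $X_{\rm far}$ be the orthogonal projection of $X$ onto the trap modes whose rates satisfy $|z_{k}+\lambda_{j}|\ge r$. Then $\|X_{\rm far}\|_{2}\prec\lambda_{k}/(Nr)$.
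\item[(c)] For every $k\le N^{2}-1$,
\begin{align}
|\operatorname{Im}z_{k}|\le\min_{j}|z_{k}+\lambda_{j}|\prec\frac{|z_{k}|}{N}+|z_{k}|^{2}.
\end{align}
\end{enumerate}
\end{prop}

The slow rates have mean spacing of order $N^{-2}$, and $\lambda_{k}\prec k/N^{2}$. Up to logarithms, the error in (\ref{match}) is therefore a fraction $k/N$ of a spacing. The proof is in Sec.~\ref{sec:spectrum}, where we also derive the next two propositions.

To state the law of the gap, recall \cite{Forrester93} that the points $N^{2}u_{i}$ converge in distribution to the Bessel process $0<\beta_{1}<\beta_{2}<\cdots$. This is the determinantal process on $(0,\infty)$ with kernel $\int_{0}^{1}J_{0}(2\sqrt{xs})J_{0}(2\sqrt{ys})\,ds$. Let $\zeta_{k}$ be the unique root in $(\beta_{k},\beta_{k+1})$ of
\begin{align}
\sum_{i\ge1}\frac{1}{\beta_{i}-\zeta}=0. \label{zeta}
\end{align}

\begin{prop}[Spectral Gap]\label{P2}
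As $N\to\infty$,
\begin{align}
N^{2}\Delta\to2\zeta_{1}\ \text{ in distribution},\qquad N^{2}\,\E\Delta\to2\,\E\zeta_{1}\in(2,\infty).
\end{align}
For fixed $m$, the vector $-N^{2}(z_{1},\dots,z_{m})$ converges in distribution to the $m$ smallest elements of the multiset $\{2\zeta_{k}\}_{k\ge1}\cup\{\beta_{i}+\beta_{j}\}_{i\ne j}$.
\end{prop}

This proves the $N^{-2}$ law of Ref.~\cite{Can}, where a finite-size fit gave a prefactor of about $5$. The non-crossing truncation of Ref.~\cite{Can}, which drops the recycling term, has gap $2u_{1}$ and would give the prefactor $2$.

\begin{prop}[Poisson Statistics]\label{P3}
Let $N^{2}x_{N}\to\infty$ and $x_{N}\le N^{-1}\ell^{-C}$. For $x>0$, let $\Xi_{x}=\sum_{k}\delta_{N^{2}(z_{k}+x)}$ be the spectrum of $\D$ magnified around $-x$. Let $\mathcal N$ be a Poisson process of intensity $1/(2\pi)$ on the real axis. For every bounded, vaguely continuous real function $\Psi$ of a locally finite measure on $\mathbb C$,
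\begin{align}
\frac{1}{x_{N}}\int_{x_{N}}^{2x_{N}}\Psi(\Xi_{x})\,dx\ \longrightarrow\ \E\,\Psi(2\mathcal N)\qquad\text{in probability}. \label{poisson}
\end{align}
\end{prop}

The left side involves no ensemble average, so the statistics are those of a single typical dissipator. The factor $2$ comes from the doublets $e_{ij}$, $e_{ji}$.

Since $\D$ is not normal, its eigenvalues alone do not control the evolution. We compare the propagators directly in Sec.~\ref{sec:dynamics}.

\begin{prop}[Propagator]\label{P4}
With high probability, the following hold for all $t,t'>0$ and all density matrices $\rho$ that commute with $M$:
\begin{align}
\big\|e^{t\D}\rho-e^{t\D_{0}}\rho\big\|_{1}&\prec t^{-1/2}+N^{-1}, \label{dyn1}\\
\big\|e^{(t+t')\D}-e^{t\D_{0}}e^{t'\D}\big\|_{\diamond}&\prec t^{-1/2}+(t')^{-1/2}+N^{-1}, \label{dyn2}\\
\big|\Tr e^{t\D}-\Tr e^{t\D_{0}}\big|&\prec N^{-1}+N/t+N^{2}/t^{2}. \label{dyn3}
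\end{align}
Moreover, $F(t)=(1+o(1))/(\pi t)$ whenever $\ell^{C}\le t\ll N^{2}$.
\end{prop}

The bound (\ref{dyn2}) covers every initial state, including states that depend on $L$ or are entangled with a reference system. Our last result draws two consequences.

\begin{prop}[Aging and Mixing]\label{P5}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $y>0$, and let $\ell^{C}\le t\ll N^{2}$. Start from $\one/N$, evolve with $\D$, and measure $M$ projectively at times $t$ and $(1+y)t$. The probability, given $L$, that the two outcomes agree converges in probability to
\begin{align}
\frac{2}{\pi}\arcsin\frac{1}{\sqrt{1+y}}. \label{arcsine}
\end{align}
\item[(b)] Let $d(t)$ be the maximum of $\|e^{t\D}\rho-\rho_{ss}\|_{1}$ over all density matrices. With high probability, for all $t>0$,
\begin{align}
\tfrac12e^{-\Delta t}\le d(t)\le2e^{-u_{1}t}+\ell^{C}\big(t^{-1/2}+N^{-1}\big).
\end{align}
\end{enumerate}
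\end{prop}

Both $N^{2}\Delta$ and $N^{2}u_{1}$ have positive, finite limits in distribution. Hence the mixing time is of order $N^{2}$, with no logarithmic factor, and there is no cutoff.

\subsection{Discussion and Background}

By emergent integrability we mean the content of Props.~\ref{P1} and \ref{P3}: the slow eigenvalues are explicit functions of one or two quantum numbers, to within a vanishing fraction of their mean spacing, and they have Poisson statistics. The solution also accounts for the diffusive exponent noted in Ref.~\cite{Can}. The small singular values of $L$ have mean spacing $\pi/(2N)$, so $u_{i}+u_{j}$ is roughly $(\pi/2N)^{2}(i^{2}+j^{2})$. This is the spectrum of the Laplacian on a square of side $2N$, whose heat trace is of order $N^{2}/t$ until $t$ is of order $N^{2}$.

We have not optimized the powers of $\log N$, and those produced by the proofs are large. We prove nothing about local statistics at rates above $N^{-1}\ell^{-C}$.

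\smallskip
\paragraph*{Random Lindbladians and their slow modes} Ref.~\cite{Can} computes $F(t)$ in the limit $N\to\infty$ at fixed $t$. Ref.~\cite{SRP} found numerically that a single jump operator is exceptional, in both its gap and its steady state. The macroscopic spectrum of random dissipators has a lemon shape \cite{Denisov}, and Ref.~\cite{Faces} describes this shape for a fixed number of jump operators. For one jump operator the tip of the lemon touches the origin, and our results describe the microscopic structure of that tip. A separation between populations and coherences also appears in weak-coupling perturbation theory \cite{COOG,SRP}, where a dominant Hamiltonian enforces it. The generator (\ref{D}) has no such small parameter.

Kawabata and Saito \cite{KS} recently proposed level repulsion among slow modes as a signature of dissipative chaos. They observed numerically that random dissipators with non-Hermitian jumps suppress small gaps and small gap ratios, and they derived the exact gap law for a Hermitian jump. Proposition~\ref{P2} identifies the limiting law of the first few rates for a complex Ginibre jump. Proposition~\ref{P3} shows that, in this model, repulsion is absent from the local statistics of a growing window of slow modes. Poisson statistics have also been observed in Lindbladians that are exactly block triangular because of a charge \cite{Wang}. Poisson limits for sums of eigenphases of two independent Haar unitaries were proved in Ref.~\cite{Tkocz}, and Sec.~\ref{sec:poisson} uses a similar computation with correlation functions.

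\smallskip
\paragraph*{Trap models and methods} The arcsine law for the classical trap model is due to Bouchaud and Dean \cite{BD}. Its secular equation, and the use of contour integrals to study it, appear in Ref.~\cite{BF}. Our derivation of (\ref{arcsine}) from a subordinator is the standard one \cite{BC}. Trapping in nearly dark states is also familiar from subrecoil laser cooling \cite{Bardou}. What is new here is the reduction of the quantum generator (\ref{D}), with one frozen jump operator, to such a model. The proof shows that $\Phi$ is a weak form of quantum expander \cite{Hastings}. Its main probabilistic tool is the matrix Poincar\'e inequality of Huang and Tropp \cite{HT}.

\section{The Jump-to-Jump Channel}\label{sec:channel}

In this section we prove Lemma~\ref{main}, together with the weighted versions of it that we need later.

\subsection{Factorization}

Write $\Ad_{a}X=aXa^{\dagger}$, $\Lambda X=MX+XM$ and $Q=1-P$. Let $\TT$ be the space of traceless matrices, onto which $Q$ projects. Then $\D_{0}=-Q\Lambda$, so its restriction to $\TT$ is $-\A$, where
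\begin{align*}
\A=Q\Lambda|_{\TT}
\end{align*}
is self-adjoint and positive definite. We have $\Lambda e_{ij}=(u_{i}+u_{j})e_{ij}$ and $\Lambda(M-\xi)^{-1}=2\one+2\xi(M-\xi)^{-1}$. Hence the trap modes are the eigenvectors of $\A$, and their rates are its eigenvalues.

We work in the eigenbasis of $M$ and write $L=UM^{1/2}$. The law of $L$ is invariant under left multiplication by unitaries, so $U$ is Haar distributed and independent of $M$. An array $w=(w_{ij})$ will be identified with the Schur multiplier $e_{ij}\mapsto w_{ij}e_{ij}$. With this convention $\Phi=\Ad_{U}T$, where
\begin{align}
T_{ij}=\frac{2\sqrt{u_{i}u_{j}}}{u_{i}+u_{j}}=\int_{-\infty}^{\infty}\Big(\frac{u_{i}}{u_{j}}\Big)^{\mathrm{i}\tau}\frac{d\tau}{\cosh\pi\tau}.
\end{align}
Thus $\Phi^{n}$ is an average of $\Ad_{W}$ over the unitary words
\begin{align}
W=UM^{\mathrm{i}\tau_{n}}\cdots UM^{\mathrm{i}\tau_{1}}, \label{word}
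\end{align}
with respect to a probability measure on $(\tau_{1},\dots,\tau_{n})$ that does not depend on $U$. In particular, $\|\Phi\|\le1$ and $\Phi P=P\Phi=P$. Since $\Phi\Lambda X=2LXL^{\dagger}$, we obtain
\begin{align}
\D=-(1-\Phi)\Lambda=-(1-\Phi)Q\Lambda=(1-\Phi)\D_{0}. \label{factor}
\end{align}

The estimates below use only the following properties of $M$, which are proved in Appendix~\ref{app:wishart}.

\begin{lemma}\label{regular}
Put $s_{i}=N\sqrt{u_{i}}$. With probability $1-O(N^{-12})$:
\begin{enumerate}
\item[(R1)] $N^{-14}\le u_{1}<\dots<u_{N}\le5$.
\item[(R2)] Every interval of length $1$ contains at most $\ell^{2}$ of the $s_{i}$.
\item[(R3)] Every open subinterval of $[0,2N/\ell]$ of length $\ell^{2}$ contains some $s_{i}$.
\item[(R4)] Every interval of length $N^{-2}$ contains $u_{i}+u_{j}$ for at most $\ell^{3}$ ordered pairs $i\ne j$.
\end{enumerate}
\end{lemma}

We condition on such an $M$, except where we average over $M$ explicitly. We will use three consequences.
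\begin{enumerate}
\item[(C1)] By (R2) and interlacing, an interval of length $r$ contains $\prec1+N\sqrt r$ of the $u_{i}$ and of the $\xi_{k}$.
\item[(C2)] By (R2), (R4) and interlacing, an interval of length $N^{-2}$ contains at most $2\ell^{3}$ rates.
\item[(C3)] By (R3), $s_{i}\le i\ell^{2}$ for $i\le2N/\ell^{3}$. Counting pairs then gives $\lambda_{k}\prec k/N^{2}$ for $k\le N$.
\end{enumerate}

\subsection{Words in a Haar Unitary}

Let $q$ be the least odd integer above $\ell^{2}$, and put $\|G\|_{(q)}=(\E_{U}\|G\|^{2q})^{1/2q}$. For a finite family of matrices $G_{\alpha}$, define the norm
\begin{align*}
v(G_{\alpha})=\max\Big(\Big\|\sum_{\alpha}G_{\alpha}G_{\alpha}^{\dagger}\Big\|,\ \Big\|\sum_{\alpha}G_{\alpha}^{\dagger}G_{\alpha}\Big\|\Big)^{1/2}.
\end{align*}
It satisfies $v(\sum_{\beta}J_{\alpha\beta}G_{\beta})\le\|J\|\,v(G_{\beta})$ for any scalar matrix $J$. Let $(X_{\alpha})$ be an orthonormal basis of the Hermitian matrices, and let $\partial_{\alpha}$ be the derivative along $U\mapsto e^{\mathrm{i}sX_{\alpha}}U$ at $s=0$. For a smooth square-matrix-valued function $G(U)$ of size at most $N^{2}$, the matrix Poincar\'e inequality \cite{HT} gives
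\begin{align}
\|G-\E_{U}G\|_{(q)}\le\frac{Cq}{\sqrt N}\,\|v(\partial_{\alpha}G)\|_{(q)}. \label{poincare}
\end{align}
Its short proof is recalled in Appendix~\ref{app:poincare}. For a symmetric array $w\ge0$, put
\begin{align*}
w_{\max}=\max_{i,j}w_{ij},\qquad w_{\rm row}=\max_{i}\sum_{j}w_{ij},\qquad w_{\rm diag}=\sum_{i}w_{ii},\qquad w_{\rm tot}=\sum_{i,j}w_{ij}.
\end{align*}

\begin{lemma}\label{words}
Let $W$ be a word (\ref{word}) of length $n\ge1$. Let $a,b\ge0$ be diagonal matrices and $w\ge0$ a symmetric array, none depending on $U$. Then
\begin{align}
\|aWb\|_{(q)}&\le CqnN^{-1/2}\big(\|a\|\|b\|_{2}+\|a\|_{2}\|b\|\big), \label{w1}\\
\big\|w^{1/2}(\Ad_{W}-\E_{U}\Ad_{W})w^{1/2}\big\|_{(q)}&\le Cq^{2}n^{2}N^{-1}\big(\sqrt{w_{\max}w_{\rm tot}}+w_{\rm row}\big), \label{w2}\\
\big\|w^{1/2}(\E_{U}\Ad_{W})w^{1/2}\big\|&\le n^{2}N^{-1}(w_{\rm diag}+w_{\max}). \label{w3}
\end{align}
\end{lemma}

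\begin{proof}
Write $\partial_{\alpha}W=\sum_{c,d}J_{\alpha,cd}\,e_{cd}$. By the Leibniz rule, $J$ is a sum of $n$ unitary $N^{2}\times N^{2}$ matrices, so $\|J\|\le n$. Multiplying $U$ by a phase shows that $\E_{U}W=0$. Since $v(ae_{cd}b)=\max(\|a\|\|b\|_{2},\|a\|_{2}\|b\|)$, the bound (\ref{w1}) follows from (\ref{poincare}).

For (\ref{w2}), represent $\Ad_{W}$ as $W\otimes\overline W$. Its derivative has two terms, which obey the same bound because $w$ is symmetric. The term containing $\partial_{\alpha}W\otimes\overline W$ is obtained by applying $J$ to the family
\begin{align*}
G_{cd}=w^{1/2}(e_{cd}\otimes\overline W)w^{1/2}=e_{cd}\otimes a_{c}\overline Wa_{d},\qquad a_{c}=\operatorname{diag}_{j}\big(w_{cj}^{1/2}\big).
\end{align*}
With $b^{2}=\sum_{c}a_{c}^{2}$, we have $\sum_{c,d}G_{cd}G_{cd}^{\dagger}=\sum_{c}e_{cc}\otimes(a_{c}\overline Wb)(a_{c}\overline Wb)^{\dagger}$, and similarly in the other order. Hence
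\begin{align*}
v(G_{cd})=\max_{c}\max\big(\|a_{c}Wb\|,\|bWa_{c}\|\big).
\end{align*}
Here $\|a_{c}\|^{2}\le w_{\max}$, $\|a_{c}\|_{2}^{2}\le w_{\rm row}$, $\|b\|^{2}=w_{\rm row}$ and $\|b\|_{2}^{2}=w_{\rm tot}$. Now apply (\ref{poincare}) and then (\ref{w1}). The maximum costs a factor $(2N)^{1/2q}\le2$.

For (\ref{w3}), the scalar Poincar\'e inequality (\ref{scalar}) gives $\E_{U}|W_{ik}|^{2}\le n^{2}/N$. So every entry $\E_{U}W_{ik}\overline{W_{jl}}$ of $\E_{U}\Ad_{W}$ has modulus at most $n^{2}/N$. Conjugating $U$ by a diagonal unitary conjugates $W$ by the same unitary. This entry therefore vanishes unless $i=j$ and $k=l$, or $(i,j)=(k,l)$. The weighted matrix thus consists of one block of norm at most $n^{2}w_{\rm diag}/N$, and of diagonal entries of modulus at most $n^{2}w_{\max}/N$.
\end{proof}

\subsection{Convergence of the Series}

We first show that $\Phi$ forgets its input after polylogarithmically many steps. Let $\delta=\ell^{-12}$, and let $\Pi$ be the projection given by the array $\Pi_{ij}=1\{|\sqrt{u_{i}}-\sqrt{u_{j}}|\le\delta\}$. By (R2), its row sums are at most $3\ell^{2}N\delta$. Since $\E_{U}\Ad_{U}=P$, the bound (\ref{w2}) with $W=U$ gives $\|\Pi(\Ad_{U}-P)\Pi\|_{(q)}\le C/\ell$. By Markov's inequality, with probability at least $1-e^{-\ell^{2}}$,
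\begin{align}
\|\Pi(\Ad_{U}-P)\Pi\|\le\tfrac12. \label{band}
\end{align}
Where $\Pi_{ij}=0$, we have $1-T_{ij}=(\sqrt{u_{i}}-\sqrt{u_{j}})^{2}/(u_{i}+u_{j})\ge\delta^{2}/10$.

Take $\|X\|_{2}=\|Y\|_{2}=1$ and consider $|\langle TX,(\Ad_{U}-P)TY\rangle|$, noting that $\|\Ad_{U}-P\|\le1$. If $\|(1-\Pi)X\|_{2}\ge1/8$, then $\|TX\|_{2}^{2}\le1-\delta^{2}/640$, and the same holds for $Y$. If both of these components are smaller than $1/8$, then (\ref{band}) bounds the inner product by $3/4$. Since $\Phi^{2}-P=\Ad_{U}T(\Ad_{U}-P)T$, we conclude that $\|\Phi^{2}-P\|\le1-\ell^{-25}$. It follows that
\begin{align}
\sum_{n>\ell^{28}}\|\Phi^{n}-P\|\le e^{-\ell^{2}}. \label{tail}
\end{align}
Hence $\K=Q\K Q$ exists, $\|\K\|\prec1$, and $1+\K$ inverts $1-\Phi$ on $\TT$. Together with (\ref{factor}), this gives the identity in (\ref{mainid}).

Next, for each fixed choice of $w$, $a$ and $b$ as in Lemma~\ref{words}, we claim that with probability $1-O(e^{-\ell^{2}})$,
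\begin{align}
\|w^{1/2}\K w^{1/2}\|&\prec N^{-1}\big(\sqrt{w_{\max}w_{\rm tot}}+w_{\rm row}+w_{\rm diag}\big), \label{K1}\\
\|\Ad_{a}\K\Ad_{b}\|_{\diamond}&\prec N^{-1}\big(\|a\|^{2}\|b\|_{2}^{2}+\|a\|_{2}^{2}\|b\|^{2}\big). \label{K2}
\end{align}
The terms with $n>\ell^{28}$ are negligible, by (\ref{tail}) and $\|\cdot\|_{\diamond}\le N\|\cdot\|$. For the other terms we use
\begin{align*}
\|w^{1/2}Pw^{1/2}\|=\frac{w_{\rm diag}}{N},\qquad \|\Ad_{a}P\Ad_{b}\|_{\diamond}=\frac{\|a\|_{2}^{2}\|b\|^{2}}{N},\qquad \|\Ad_{aWb}\|_{\diamond}=\|aWb\|^{2}.
\end{align*}
Apply Lemma~\ref{words} to each word, and Minkowski's inequality to the average over words and the sum over $n\le\ell^{28}$. This bounds the $L^{q}$ norms of the truncated sums as in (\ref{K1}) and (\ref{K2}). Markov's inequality proves the claim.

Finally, take for $w$ the indicator of $\{(i,j),(j,i),(k,l),(l,k)\}$ in (\ref{K1}), and use a union bound. This gives the last estimate in (\ref{mainid}) and completes the proof of Lemma~\ref{main}. Below we apply (\ref{K1}) and (\ref{K2}) to only polynomially many choices of $w$, $a$ and $b$, so with high probability all of these bounds hold together.

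\section{Slow Spectrum}\label{sec:spectrum}

Here we prove Props.~\ref{P1}--\ref{P3}. By Lemma~\ref{main}, $\D$ is invertible on $\TT$, and there
\begin{align}
(1+\K)(z-\D)=z+\A+z\K. \label{pencil}
\end{align}

\subsection{Resolvent Estimates}

Let $\eta(z)=\min_{k}|z+\lambda_{k}|$.

\begin{lemma}\label{key}
With high probability, for all $z$ with $|z|\le\ell^{-2}$ and $\eta=\eta(z)\ge N^{-16}$,
\begin{align}
\big\|\,|z+\A|^{-1/2}\,\K\,|z+\A|^{-1/2}\big\|\prec\frac{1}{N\eta}+\frac{1}{\sqrt\eta}.
\end{align}
\end{lemma}

\begin{proof}
Fix $z$, and note that $\eta\le1$. We dominate $|z+\A|^{-1}$, extended by zero on $\one$, by a Schur multiplier.

Call $k$ slow if $\xi_{k}\le\ell^{-2}$, and put $\sigma_{k}=N\sqrt{\xi_{k}}$. For slow $k$, (R3) gives $0<\sigma_{k}-s_{k}\le\ell^{2}$. The diagonal entries $\phi_{k}(i)$ of $\phi_{k}$ have modulus at most one, and
\begin{align*}
|\phi_{k}(i)|\le\Big|\frac{\phi_{k}(i)}{\phi_{k}(k)}\Big|=\frac{\sigma_{k}^{2}-s_{k}^{2}}{|s_{i}^{2}-\sigma_{k}^{2}|}\le\frac{2\ell^{2}}{|s_{i}-\sigma_{k}|}.
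\end{align*}
By (R2) and interlacing, it follows that
\begin{align}
\|\phi_{k}\|_{1}\prec1\ \text{ for slow }k,\qquad \sum_{k\ {\rm slow}}|\phi_{k}(i)|\prec1\ \text{ for all }i. \label{local}
\end{align}
Define
\begin{align}
w_{ij}=\frac{1}{|z+u_{i}+u_{j}|}\quad(i\ne j),\qquad\quad w_{ii}=\ell^{2}+\sum_{k\ {\rm slow}}\frac{\|\phi_{k}\|_{1}\,|\phi_{k}(i)|}{|z+2\xi_{k}|}. \label{weight}
\end{align}
The Cauchy--Schwarz inequality gives $|\langle\phi_{k},X\rangle|^{2}\le\|\phi_{k}\|_{1}\sum_{i}|\phi_{k}(i)||X_{ii}|^{2}$. Also, $|z+2\xi_{k}|\ge\ell^{-2}$ when $k$ is not slow. Therefore $|z+\A|^{-1}\le w$ as positive operators, and it is enough to bound $\|w^{1/2}\K w^{1/2}\|$.

Splitting the real axis into intervals of length $N^{-2}$ and using (C2), we get $\sum_{k}|z+\lambda_{k}|^{-1}\prec\eta^{-1}+N^{2}$. A dyadic decomposition and (C1) give, for every $i$,
\begin{align*}
\sum_{j\ne i}\frac{1}{|z+u_{i}+u_{j}|}+\sum_{k}\frac{1}{|z+2\xi_{k}|}\prec\sum_{m\ge0}\frac{1+N\sqrt{2^{m}\eta}}{2^{m}\eta}\prec\frac1\eta+\frac{N}{\sqrt\eta}.
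\end{align*}
With (\ref{local}), these bounds yield
\begin{align}
w_{\max}\prec\frac1\eta,\qquad w_{\rm row}+w_{\rm diag}\prec\frac1\eta+\frac{N}{\sqrt\eta},\qquad w_{\rm tot}\prec\frac1\eta+N^{2}. \label{wsums}
\end{align}
Now (\ref{K1}) proves the estimate at this $z$. Apply it on an $N^{-17}$-net of the admissible set. If $z'$ is a net point within $N^{-17}$ of $z$, then $|z+\A|^{-1}\le2|z'+\A|^{-1}$ and $\eta(z')\ge\eta(z)/2$. The estimate therefore holds for all admissible $z$.
\end{proof}

We also need a bound near the imaginary axis. Let $X\in\TT$ with $\|X\|_{2}=1$, and put $Y=(1+\K)X$, so that $X=Y-\Phi Y$. Then
\begin{align*}
2\operatorname{Re}\langle X,Y\rangle-1=\|Y\|_{2}^{2}-\|\Phi Y\|_{2}^{2}\ge0,\qquad |\langle X,Y\rangle|\prec1.
\end{align*}
So there is a deterministic angle $\theta=\ell^{-C}$ with $|\arg\langle X,Y\rangle|\le\pi/2-2\theta$. Let $z\ne0$ and $|\arg z|\le\pi/2+\theta$. Then $z\langle X,Y\rangle$ lies at distance at least $\frac12|z|\sin\theta$ from the negative real axis. As $\A>0$, this gives $\|(z+\A+z\K)^{-1}\|\prec1/|z|$. By (\ref{pencil}), $z(z-\D)^{-1}=1+(z+\A+z\K)^{-1}\D_{0}$ on all matrices. Hence
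\begin{align}
\|z(z-\D)^{-1}\|\prec1+|z|^{-1}\qquad\text{for } z\ne0,\ |\arg z|\le\tfrac\pi2+\theta. \label{sector}
\end{align}
The same argument, with $\K$ replaced by zero, gives this bound for $\D_{0}$.

\subsection{Eigenvalues and Eigenmodes}\label{sec:eig}

For $0\le\kappa\le1$, let $f_{\kappa}(z)=\det_{\TT}(z+\A+\kappa z\K)$. The zeros of $f_{0}$ are the $-\lambda_{k}$, and the zeros of $f_{1}$ are the $z_{k}$. We claim that, for a fixed power $\gamma=\ell^{C}$, every zero of every $f_{\kappa}$ satisfies
\begin{align}
\eta(z)\le\gamma\big(|z|/N+|z|^{2}\big). \label{zeros}
\end{align}
If $|z|\ge\ell^{-2}$, this follows from $\eta(z)\le|z|+\lambda_{1}\le2|z|$. Suppose that $|z|\le\ell^{-2}$ and that (\ref{zeros}) fails. Then $(N+1)\eta\ge\eta+|z|\ge\lambda_{1}\ge2N^{-14}$, so Lemma~\ref{key} applies. With $B=|z+\A|$, it gives $\|zB^{-1/2}\K B^{-1/2}\|<1$ when $\gamma$ is a large enough power of $\ell$. Since $B^{-1/2}(z+\A)B^{-1/2}$ is unitary, $f_{\kappa}(z)\ne0$. This proves (\ref{zeros}), and with it part (c) of Prop.~\ref{P1}.

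\smallskip
\paragraph*{Matching the eigenvalues} By (\ref{zeros}), every zero with $|z|\le1/N$ lies in the union of the open discs
\begin{align*}
\Omega_{k}=\{z:|z+\lambda_{k}|<4\gamma\lambda_{k}/N\}.
\end{align*}
Put $x_{*}=(N\gamma\ell^{4})^{-1}$ and let $\lambda_{k}\le x_{*}$. Discs whose rate is at most $2x_{*}$ have radius at most $8\ell^{-4}N^{-2}$. A connected cluster of $\lfloor2\ell^{3}\rfloor+1$ discs containing $\Omega_{k}$ would put that many rates into an interval of length $O(\ell^{-1}N^{-2})$, contrary to (C2). So the connected component of $\Omega_{k}$ has at most $2\ell^{3}$ discs, and its diameter is $O(\ell^{3}\gamma\lambda_{k}/N)$.

No $f_{\kappa}$ vanishes on the boundary of this component. The number of zeros inside it is therefore independent of $\kappa$. The discs are centered on the negative axis, so different components occupy disjoint ranges of $|z|$. It follows that $z_{k}$ and $-\lambda_{k}$ lie in the same component. This proves (\ref{match}) whenever $\lambda_{k}\le x_{*}$, and it shows that all the other $z_{k}$ have $|z_{k}|\ge x_{*}/2$. Part (a) follows from (C3).

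\smallskip
\paragraph*{Localizing the eigenmodes} Part (b) is trivial for $r<N^{-16}$, because then $\lambda_{k}/(Nr)\ge1$. Otherwise put $z=z_{k}$ and $z'=z\pm\mathrm{i}r$, with the sign chosen so that $|\operatorname{Im}z'|\ge r$. Let $B=|z'+\A|\ge r$ and $Y=B^{1/2}X$. By (\ref{pencil}),
\begin{align*}
B^{-1}(z+\A)Y=-zB^{-1/2}\K B^{-1/2}Y.
\end{align*}
Since $r\le N^{-2}$, Lemma~\ref{key} bounds the norm of the right side by $\delta\|Y\|_{2}$, where $\delta\prec\lambda_{k}/(Nr)$. We may assume $\delta\le1/4$. On the far modes $|z+\lambda_{j}|\ge\frac12|z'+\lambda_{j}|$, so $\|Y_{\rm far}\|_{2}\le2\delta\|Y\|_{2}$. On the remaining modes $B\le2r$. Hence
\begin{align*}
\sqrt r\,\|X_{\rm far}\|_{2}\le\|Y_{\rm far}\|_{2}\le4\delta\|Y-Y_{\rm far}\|_{2}\le4\delta\sqrt{2r}.
\end{align*}
This completes the proof of Prop.~\ref{P1}.

\subsection{Spectral Gap}

The function $\sum_{i}(u_{i}-x)^{-1}$ increases on $(u_{1},u_{2})$ and is positive at the midpoint. Hence $\lambda_{1}=2\xi_{1}<u_{1}+u_{2}$. By (\ref{sector}), the eigenvalues with $|z_{k}|\ge x_{*}/2$ have $-\operatorname{Re}z_{k}\ge\frac12x_{*}\sin\theta$, which is much larger than $\lambda_{1}$. All other nonzero eigenvalues satisfy (\ref{match}). So, with high probability,
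\begin{align}
\Delta=2\xi_{1}\big(1+O(\ell^{C}/N)\big). \label{gap}
\end{align}

We now average over $M$. Couple the ensembles so that $N^{2}u_{i}\to\beta_{i}$ almost surely for each $i$. The density bound (\ref{A1}) gives
\begin{align*}
\E\sum_{i:\,N^{2}u_{i}>R}\frac{1}{N^{2}u_{i}}\le\frac{4}{\sqrt R},
\end{align*}
and Fatou's lemma gives the same bound for the $\beta_{i}$. So the series (\ref{zeta}) converges, and $\sum_{i}(N^{2}u_{i}-\zeta)^{-1}$ converges to it in probability, locally uniformly away from its poles. The limit increases strictly from $-\infty$ to $+\infty$ between consecutive poles. Therefore $N^{2}\xi_{k}\to\zeta_{k}$ in probability. With (\ref{match}) and (\ref{gap}), this proves both statements on convergence in distribution in Prop.~\ref{P2}.

For the mean, we check uniform integrability. On the event of high probability, $N^{2}\Delta\le4N^{2}u_{2}\le16\ell^{4}$. If $N^{2}u_{2}>y$, then one of the intervals $(y/4,y/2)$ and $(y/2,y)$ contains no point $N^{2}u_{i}$. By (\ref{A0}) and (\ref{A2}), this has probability at most $2e^{-\sqrt y/C}$ for $C\le y\le N$. Off the event, we use $\Delta\le4\|M\|$ and $\E\|M\|^{2}\le C$, so the contribution to $N^{2}\E\Delta$ is $O(N^{-3})$. Hence the means converge to a finite limit. Finally, $\zeta_{1}>\beta_{1}$, and $\beta_{1}$ is exponential with mean one \cite{Edelman}. This completes the proof of Prop.~\ref{P2}.

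\subsection{Level Statistics}\label{sec:poisson}

In this subsection we average over $L$. Let $a_{1},a_{2}$ be uniform on $[1,2]$, independent of each other and of $L$. It suffices to show that $(\Xi_{a_{1}x_{N}},\Xi_{a_{2}x_{N}})$ converges in law to two independent copies of $2\mathcal N$. Indeed, the mean of the left side of (\ref{poisson}) then converges to the right side, and its variance tends to zero.

By Sec.~\ref{sec:eig}, replacing $z_{k}$ by $-\lambda_{k}$ moves the relevant points by $o(1)$ after magnification. Put $\nu=N\sqrt{x_{N}}\to\infty$. By (\ref{A1}) and interlacing, the expected number of rates $2\xi_{k}$ below $3x_{N}$ is $O(\nu)$. A randomly placed window of length $O(N^{-2})$ thus contains one with probability $O(1/\nu)$. It remains to show that, for fixed $a_{1}\ne a_{2}$, the two processes
\begin{align*}
\sum_{i<j}\delta_{N^{2}(ax_{N}-u_{i}-u_{j})},\qquad a\in\{a_{1},a_{2}\},
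\end{align*}
converge to independent copies of $\mathcal N$.

Fix a small $\delta>0$, and discard the pairs with $u_{i}<\delta x_{N}$. By (\ref{A1}), their expected number in a bounded window is $O(\sqrt\delta)$. We compute the mixed factorial moments of what remains. Take intervals $I_{1},\dots,I_{m}$, each of the form $ax_{N}-N^{-2}I$ with $I$ fixed and bounded. We must count the $m$-tuples of distinct pairs whose $p$-th sum lies in $I_{p}$.

Such a tuple is the edge list of a simple graph. By (\ref{A0}), we may bound its contribution using a product of one-point densities $\varrho$. In a component with $j$ vertices, keep only the constraints along a spanning tree, and integrate out leaves one at a time. Each leaf lies in an interval of length $O(N^{-2})$ on which $\varrho\le2N/\sqrt{\delta x_{N}}$, so it costs $O_{\delta}(1/\nu)$. The last edge costs $O(1)$, by (\ref{edge}). The component therefore contributes $O_{\delta}(\nu^{2-j})$, and only tuples of disjoint pairs survive.

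Disjoint pairs contribute the integral of the $2m$-point correlation function over
\begin{align*}
\{\delta x_{N}\le y_{p}<y_{p}',\ \ y_{p}+y_{p}'\in I_{p}\ \text{ for all }p\}.
\end{align*}
Outside a subset of relative volume $O(\nu^{-1/2})$, all $2m$ points are at least $\nu^{-1/2}x_{N}$ apart. There (\ref{A3}) shows that the correlation function is $1+o(1)$ times the product of densities. The exceptional subset is negligible by (\ref{A0}) and (\ref{A1}). By (\ref{A2}), the integral converges to a product over $p$ of the factors
\begin{align*}
\frac{N^{2}|I_{p}|}{\pi^{2}}\int_{\delta}^{a/2}\frac{dy}{\sqrt{y(a-y)}},
\end{align*}
where $a$ is the value belonging to $I_{p}$. These are the factorial moments of two independent homogeneous Poisson processes, and they determine the limit law. As $\delta\to0$, both intensities tend to $1/(2\pi)$. This proves Prop.~\ref{P3}.

\section{Long-Time Dynamics}\label{sec:dynamics}

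In this section we prove Props.~\ref{P4} and \ref{P5}.

\subsection{Propagator}

Put $\R=z(z-\D)^{-1}$ and $\R_{0}=z(z-\D_{0})^{-1}$. Let $\Gamma$ consist of the two rays $\arg z=\pm(\pi/2+\theta)$, $|z|\ge1/t$, joined by the arc $|z|=1/t$ through the right half-plane. By (\ref{sector}),
\begin{align}
e^{t\D}=\frac{1}{2\pi\mathrm{i}}\int_{\Gamma}e^{tz}\,\R\,\frac{dz}{z},\qquad \int_{\Gamma}|e^{tz}|\,\frac{|dz|}{|z|}\prec1, \label{contour}
\end{align}
and likewise for $\D_{0}$. Let $\varepsilon$ be the least integer power of $2$ above $\ell^{2}/(\theta t)+N^{-2}$. On the part of $\Gamma$ with $|z|>\varepsilon$, both $\R$ and $\R_{0}$ have norm at most $N^{3}$. This part contributes at most $N^{C}e^{-\ell^{2}/2}$ to each quantity below, and we ignore it. We may also assume that $\varepsilon$ is below any fixed power of $1/\ell$ that we need. Otherwise $t\prec1$, and (\ref{dyn1})--(\ref{dyn3}) are trivial. The same applies to $t'$.

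Lemma~\ref{main} gives $(1+\K)(z-\D)=(z-\D_{0})(1+\R_{0}\K)$. Hence
\begin{align}
\R=(1+\R_{0}\K)^{-1}\R_{0}(1+\K),\qquad \R-\R_{0}=(1+\R_{0}\K)^{-1}\R_{0}\K(1-\R_{0}). \label{resolvents}
\end{align}
Solving $(z-\D_{0})Y=zX$, and using $\tr Y=\tr X$, we find
\begin{align}
\R_{0}X=\mathcal SX+\tr(X-\mathcal SX)\,\omega,\qquad \mathcal S=z(z+\Lambda)^{-1},\qquad \omega=\frac{(z+2M)^{-1}}{\tr(z+2M)^{-1}}. \label{R0}
\end{align}
We show that $\R_{0}$ is concentrated on slow levels, as measured by the weight
\begin{align*}
h=(1+M/\varepsilon)^{-1/4},\qquad 0\le h\le1,\qquad \tr h^{2}\prec N\sqrt\varepsilon.
\end{align*}
The last bound follows from (R2) and $N\sqrt\varepsilon\ge1$.

Let $z\in\Gamma$ with $|z|\le\varepsilon$. Put $\varphi=\frac12\arg z$ and $\mu_{i}=e^{-\mathrm{i}\varphi}(u_{i}+z/2)$. Since $|\varphi|\le\pi/3$, we have $\operatorname{Re}\mu_{i}\ge(u_{i}+|z|)/4$. Write $\mathcal S=\Ad_{h}\mathcal S'\Ad_{h}$. The multiplier $\mathcal S'$ has entries
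\begin{align*}
\mathcal S'_{ij}=e^{\mathrm{i}\varphi}\int_{0}^{\infty}\psi_{i}(r)\psi_{j}(r)\,dr,\qquad \psi_{i}(r)=|z|^{1/2}h_{i}^{-2}e^{-r\mu_{i}},\qquad \int_{0}^{\infty}|\psi_{i}|^{2}\,dr\le\frac{2|z|(1+u_{i}/\varepsilon)}{|z|+u_{i}}\le2.
\end{align*}
A Schur multiplier of this Gram form has diamond norm at most $\max_{i}\int|\psi_{i}|^{2}$. So $\|\mathcal S'\|_{\diamond}\le2$.

Next, $|\tr(z+2M)^{-1}|\ge\frac12\sum_{i}\operatorname{Re}\mu_{i}^{-1}\ge\frac18\sum_{i}(|z|+u_{i})^{-1}$. Therefore
\begin{align*}
\|h^{-1}\omega h^{-1}\|_{1}\le C\,\frac{\sum_{i}h_{i}^{-2}(|z|+u_{i})^{-1}}{\sum_{i}(|z|+u_{i})^{-1}}\prec1.
\end{align*}
To see the last step, note that the terms with $u_{i}\le\varepsilon$ contribute at most $\sqrt2$ to the ratio. The other terms of the numerator sum to at most $2\varepsilon^{-1}\tr h^{2}\prec N/\sqrt\varepsilon$. By (C3), the first $\lceil N\sqrt\varepsilon\rceil$ terms of the denominator sum to at least $N/(5\ell^{4}\sqrt\varepsilon)$.

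Insert these two bounds into (\ref{R0}), and note that $\tr X=0$ on the range of $Q$. We obtain
\begin{align}
\R_{0}=\Ad_{h}\mathcal C_{1},\qquad \R_{0}Q=\Ad_{h}\mathcal C_{2}\Ad_{h}Q,\qquad \|\mathcal C_{1}\|_{\diamond}+\|\mathcal C_{2}\|_{\diamond}\prec1.
\end{align}
Since $\K=Q\K$, it follows that
\begin{align*}
(1+\R_{0}\K)^{-1}\Ad_{h}=\Ad_{h}\big(1+\mathcal C_{2}\Ad_{h}\K\Ad_{h}\big)^{-1}.
\end{align*}
By (\ref{K2}), $\|\Ad_{h}\K\Ad_{h}\|_{\diamond}\prec\sqrt\varepsilon$ and $\|\K\|_{\diamond}\prec1$. In particular, the inverse on the right has diamond norm at most $2$.

Let $b$ be one of the projections $e_{ii}$, or the weight $h$ belonging to another time. There are $O(N)$ such matrices, since $\varepsilon$ is a power of $2$. Then (\ref{resolvents}) and (\ref{K2}) give
\begin{align*}
\|\Ad_{h}^{-1}\R\|_{\diamond}\prec1,\qquad
\|(\R-\R_{0})\Ad_{b}\|_{\diamond}\prec\|\Ad_{h}\K\Ad_{b}\|_{\diamond}+\|\Ad_{h}\K\Ad_{h}\|_{\diamond}\prec\sqrt\varepsilon+\frac{\tr b^{2}}{N}.
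\end{align*}
Integrating in (\ref{contour}), we get
\begin{align}
\|\Ad_{h}^{-1}e^{t\D}\|_{\diamond}\prec1,\qquad \|(e^{t\D}-e^{t\D_{0}})\Ad_{b}\|_{\diamond}\prec t^{-1/2}+N^{-1}+\frac{\tr b^{2}}{N}. \label{final}
\end{align}
The choice $b=e_{ii}$ and convexity prove (\ref{dyn1}). For (\ref{dyn2}), take for $b$ the weight belonging to $t'$, and multiply the second bound in (\ref{final}) by the first bound at time $t'$.

\subsection{Form Factor}

The range of $\R-\R_{0}$ lies in $\TT$, so its trace can be computed on $\TT$. There $\R_{0}=z(z+\A)^{-1}$ is normal, and $|\R_{0}|\le2\varepsilon(\varepsilon+\A)^{-1}\le2\varepsilon w$, where $w$ is the weight (\ref{weight}) at the point $\varepsilon$. By (\ref{wsums}), $w_{\rm tot}\prec N^{2}$.

Put $Z=\R_{0}^{1/2}\K\R_{0}^{1/2}$. Lemma~\ref{key} gives $\|Z\|\prec\sqrt\varepsilon$, so $\|Z\|\le\frac12$. The entrywise bound in (\ref{mainid}) gives $\|Z\|_{\rm HS}\prec\varepsilon w_{\rm tot}/N\prec N\varepsilon$ for the Hilbert--Schmidt norm. By (\ref{resolvents}),
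\begin{align*}
\Tr(\R-\R_{0})=\Tr\big[(1+Z)^{-1}Z(1-\R_{0})\big]=\Tr\big[\K\R_{0}(1-\R_{0})\big]+O\big(\|Z\|_{\rm HS}^{2}\big).
\end{align*}
Evaluate the last trace in the basis of trap modes. By (\ref{mainid}) and (\ref{local}), the diagonal elements of $\K$ are $\prec1/N$ on the $e_{ij}$ and on the slow $\phi_{k}$. These modes contribute $\prec\varepsilon w_{\rm tot}/N$. There are at most $N$ other modes, and each contributes $\prec\varepsilon$. Hence $|\Tr(\R-\R_{0})|\prec N\varepsilon+N^{2}\varepsilon^{2}$, and (\ref{contour}) gives (\ref{dyn3}).

By interlacing, $0\le\Tr e^{t\D_{0}}-(\tr e^{-tM})^{2}\le1$. Now average over $M$, with $1\ll t\ll N^{2}$. By (\ref{A1}) and (\ref{A2}), the mean of $\tr e^{-tM}$ is $(1+o(1))N/\sqrt{\pi t}$. By (\ref{A0}), its variance is at most its mean. The exceptional event is negligible, because $|\Tr e^{t\D}|$ and $\Tr e^{t\D_{0}}$ never exceed $N^{2}$. This gives the asymptotics of $F(t)$ and completes the proof of Prop.~\ref{P4}.

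\subsection{Aging and Mixing}

The probability in Prop.~\ref{P5}(a) is
\begin{align*}
\sum_{i}\langle i|e^{t\D}(\one/N)|i\rangle\,\langle i|e^{yt\D}(e_{ii})|i\rangle.
\end{align*}
By (\ref{dyn1}), we may replace $\D$ by $\D_{0}$ at a cost $o(1)$. We are left with the probability that the trap chain, started from the uniform distribution, occupies the same level at times $t$ and $(1+y)t$.

Given $M$, the time $S_{n}$ of the $n$-th jump is a sum of $n$ independent waiting times. Each has Laplace transform $1-\frac z2\,g(z/2)$, where $g(x)=N^{-1}\tr(M+x)^{-1}$. At $z=p/t$, with $p>0$ fixed, this is $1-(1+o(1))\sqrt{p/(2t)}$ in probability, by (\ref{A2}). Passing to subsequences, we may assume that this holds almost surely for all rational $p$. Then, given $M$, the process $r\mapsto t^{-1}S_{\lfloor r\sqrt{2t}\rfloor}$ converges in the Skorokhod topology to the stable subordinator with Laplace exponent $\sqrt p$. The probability that no jump occurs in $[t,(1+y)t]$ converges to the probability that this subordinator jumps over $[1,1+y]$. By the arcsine law \cite{Bertoin}, the limit is (\ref{arcsine}).

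The chain could also leave its level and return. Each jump lands on a given level with probability $1/N$, and the number of jumps before time $(1+y)t$ is $O(\sqrt t)=o(N)$ in probability. So returns have vanishing probability, and (a) is proved.

For (b), let $\D_{0}'$ be the trap generator built from $M-u_{1}\ge0$. It is a Haar average of simple dissipators, so it generates quantum channels. On $\TT$ we have $\D_{0}=\D_{0}'-2u_{1}$, and also $\D_{0}\rho_{ss}=0$. Hence $\|e^{t\D_{0}}\rho-\rho_{ss}\|_{1}\le2e^{-2u_{1}t}$ for every density matrix $\rho$. The upper bound now follows from (\ref{dyn2}), with both times equal to $t/2$.

For the lower bound, every traceless Hermitian $X$ equals $\frac12\|X\|_{1}$ times a difference of density matrices. So $\|e^{t\D}X\|_{1}\le d(t)\|X\|_{1}$. Applying this to the Hermitian and anti-Hermitian parts of an eigenmode with decay rate $\Delta$ gives $e^{-\Delta t}\le2d(t)$. This completes the proof of Prop.~\ref{P5}.

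\section{Conclusion}

The slow dynamics of the simple Ginibre dissipator rests on a separation of time scales. Nearly dark states of the jump operator hold the system for times up to $N^{2}$, while the channel between jumps forgets its input after polylogarithmically many steps. The identity $(1+\K)\D=\D_{0}$ makes this separation precise enough to locate single eigenvalues. The estimates of Props.~\ref{P1} and \ref{P4}, apart from the formula for $F(t)$, use only (R1)--(R4). They therefore hold for $L=UM^{1/2}$ with $U$ Haar distributed and any deterministic $M$ with those properties.

Several questions remain open. Near the rate $x$, the trap modes are spaced by $N^{-2}$ and coupled by matrix elements of size at most about $x/N$. We therefore expect the Poisson window to end at $x$ of order $1/N$, with a crossover to Ginibre statistics resembling that of the Rosenzweig--Porter model \cite{RP}. We have not proved this. It would also be interesting to treat jump operators with independent non-Gaussian entries, and to find how large a Hamiltonian must be to destroy the traps.

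\appendix

\section{Wishart Eigenvalues Near the Hard Edge}\label{app:wishart}

The $u_{i}$ have joint density proportional to $\prod_{i<j}(u_{i}-u_{j})^{2}\prod_{i}e^{-Nu_{i}}$. They form a determinantal process with the projection kernel
\begin{align*}
K(u,u')=Nk(Nu,Nu'),\qquad k(x,y)=e^{-(x+y)/2}\sum_{n<N}p_{n}(x)p_{n}(y),
\end{align*}
where the $p_{n}$ are the Laguerre polynomials, with $p_{n}(0)=1$ \cite{Forrester10}. Put $\varrho(u)=K(u,u)$. We use three standard properties of such processes:
\begin{align}
\det[K(y_{a},y_{b})]\le\prod_{a}\varrho(y_{a}),\qquad \mathbb P(\text{no point in }I)\le e^{-\int_{I}\varrho},\qquad \operatorname{Var}\sum_{i}f(u_{i})\le\int f^{2}\varrho. \label{A0}
\end{align}

\begin{lemma}
Let $g(x)=N^{-1}\tr(M+x)^{-1}$. Then
\begin{align}
&\varrho(x)\le\min\big(N^{2},\,2N/\sqrt x\big)\qquad\text{for }x>0, \label{A1}\\
&\varrho(x)=(1+o(1))\frac{N}{\pi\sqrt x}\quad\text{and}\quad\sqrt x\,g(x)\to1\text{ in probability}\qquad\text{for }N^{-2}\ll x\ll1, \label{A2}\\
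&|K(x,y)|\le\frac{2\sqrt{\varrho(x)\varrho(y)}}{N|\sqrt x-\sqrt y|}\qquad\text{for }0<x,y\le1. \label{A3}
\end{align}
\end{lemma}

\begin{proof}
Since $p_{n}'=-\sum_{j<n}p_{j}$, the derivative of $k(x,x)$ is $-e^{-x}(\sum_{n<N}p_{n})^{2}$. So $\varrho$ decreases from $\varrho(0)=N^{2}$. Integrating the joint density by parts against the vector field with components $u_{i}/(u_{i}+x)$ gives the loop equation
\begin{align*}
\E\big[x\,g(x)^{2}+x\,g(x)\big]=1.
\end{align*}
Hence $\E g(x)\le x^{-1/2}$, and $x\varrho(x)\le\int_{0}^{x}\varrho\le2xN\,\E g(x)\le2N\sqrt x$. This is (\ref{A1}).

By (\ref{A0}), $x\operatorname{Var}g(x)\le\E g(x)/N\le1/(N\sqrt x)$. For $N^{-2}\ll x\ll1$, the loop equation then gives $\sqrt x\,\E g(x)\to1$, and so $\sqrt x\,g(x)\to1$ in probability. The functions $y\mapsto\sqrt x\,\varrho(xy)/N$ are decreasing and bounded by $2/\sqrt y$. By dominated convergence, any subsequential limit $f$ satisfies $\int_{0}^{\infty}f(y)(y+p)^{-1}dy=p^{-1/2}$ for all $p>0$. So $f(y)=1/(\pi\sqrt y)$, and monotonicity makes the convergence locally uniform. This is (\ref{A2}).

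Put $A=-e^{-x/2}p_{N}'$ and $B=e^{-x/2}p_{N}$. The Christoffel--Darboux formula and the Laguerre equation give
\begin{align*}
k(x,y)=\frac{xA(x)B(y)-yA(y)B(x)}{x-y},\qquad k(x,x)=xA^{2}+xAB+NB^{2}.
\end{align*}
For $x\le N$ we have $k(x,x)\ge\frac12(xA^{2}+NB^{2})$. Using this to bound $A$ and $B$ in the first formula proves (\ref{A3}).
\end{proof}

For any interval $I$, the bound (\ref{A1}) implies
\begin{align}
\int_{I}\varrho\le4N\sqrt{|I|},\qquad \iint_{x+y\in I}\varrho(x)\varrho(y)\,dx\,dy\le4\pi N^{2}|I|. \label{edge}
\end{align}

\begin{proof}[Proof of Lemma~\ref{regular}]
By (\ref{A1}), $\mathbb P(u_{1}<N^{-14})\le N^{-12}$. Gaussian concentration of $\|L\|$ around its limit $2$ makes $\mathbb P(u_{N}>5)$ exponentially small. This gives (R1).

By (\ref{A1}), the points $s_{i}$ have density at most $4$. By (\ref{A0}), a unit interval contains at least $m$ of them with probability at most $4^{m}/m!$. Take $m=\lfloor\ell^{2}/2\rfloor$ and a union bound over a grid to get (R2).

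By (\ref{A2}), the density of the $s_{i}$ is at least $1/2$ on $[\ell^{2}/4,2N/\ell]$. A subinterval of length $\ell^{2}/4$ is therefore empty with probability at most $e^{-\ell^{2}/8}$. A union bound over a grid gives (R3).

For (R4), let $Y$ count the ordered pairs $i\ne j$ with $u_{i}+u_{j}$ in a given interval of length $N^{-2}$. Expand $\E Y^{m}$ according to the coincidences among the $2m$ indices. There are at most $(2m)^{2m}$ patterns, and each defines a graph with no loops and no isolated vertices. Use (\ref{A0}), keep only the constraints along a spanning forest, and integrate out leaves. By (\ref{edge}), each leaf costs at most $4$, and the last edge of each tree costs at most $4\pi<4^{2}$. So $\E Y^{m}\le(8m)^{2m}$. With $m=\lceil\ell\rceil$, we get $\mathbb P(Y>\ell^{3}/2)\le(C/\ell)^{\ell}$, which is smaller than any power of $1/N$. A union bound over a grid gives (R4).
\end{proof}

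\section{Matrix Poincar\'e Inequality}\label{app:poincare}

We recall the argument of Ref.~\cite{HT} in the form (\ref{poincare}). The least nonzero eigenvalue of the Casimir operator $-\sum_{\alpha}\partial_{\alpha}^{2}$ on $U(N)$ is $N$. So every smooth complex function $f$ satisfies
\begin{align}
\operatorname{Var}f\le\frac1N\,\E\sum_{\alpha}|\partial_{\alpha}f|^{2}, \label{scalar}
\end{align}
and the same inequality holds on $U(N)\times U(N)$.

By passing to the Hermitian dilation, we may assume that $G$ is Hermitian of size $d\le2N^{2}$. Let $H=G(U)-G(U')$, where $U'$ is an independent copy of $U$. Since $q$ is odd, $\E H^{q}=0$. For real $x\ne y$, convexity gives
\begin{align*}
\Big(\frac{x^{q}-y^{q}}{x-y}\Big)^{2}\le\frac{q^{2}}{2}\big(x^{2q-2}+y^{2q-2}\big).
\end{align*}
In an eigenbasis of $H$, this shows that $\|\partial(H^{q})\|_{2}^{2}\le q^{2}\tr[H^{2q-2}(\partial H)^{2}]$ for any directional derivative $\partial$. Write $v=v(\partial_{\alpha}G(U))$. Applying (\ref{scalar}) to the entries of $H^{q}$, and then H\"older's inequality, we obtain
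\begin{align*}
\E\tr H^{2q}\le\frac{2q^{2}}{N}\,\E\big[v^{2}\tr H^{2q-2}\big]\le\frac{2q^{2}}{N}\big(d\,\E v^{2q}\big)^{1/q}\big(\E\tr H^{2q}\big)^{1-1/q}.
\end{align*}
By Jensen's inequality, $\E\|G-\E G\|^{2q}\le\E\tr H^{2q}$. Since $d^{1/2q}\le2$, the bound (\ref{poincare}) follows.

\end{document}
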